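# Two-sided Rademacher Bounds for Joint Input and Output Kernel Learning on Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sindhwani, Minh and Lozano bounded the Rademacher complexity of $l_p$ multiple kernel learning with matrix-valued kernels, for a fixed sample and a fixed output kernel. We remove both restrictions and prove a two-sided bound. Suppose there are $m$ input kernels and $n$ outputs, and each input may depend arbitrarily on past noise. For $1\le p\le2$, let $q$ be the conjugate exponent and put $\bar q=\min\{q,\max\{2,\ln m\}\}$. When $n\ge\bar q$, we determine the complexity of joint input and output kernel learning up to universal constants, for every dictionary and every input process. The answer is an explicit function of the Gram matrices. For general $n$, dependence can raise the complexity by a factor of order $\sqrt{1+\bar q/n}$ or lower it by a factor of order $1+\bar q/n$, and both factors are optimal. As an application, we bound the error of non-linear autoregression without stationarity or mixing.

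## 1 Introduction

Consider estimating a function $f:\mathcal X\to\mathbb R^n$ as a sum of components, one from each of $m$ vector-valued Reproducing Kernel Hilbert Spaces (RKHSs). Sindhwani, Minh and Lozano [1] gave an algorithm for separable kernels $k_j\mathbf L$ that learns both the weights of the input kernels $k_j$ and the output matrix $\mathbf L$. They applied it to Granger causality in time series. Their statistical guarantee, Theorem 3.1 of [1], bounds the empirical Rademacher complexity in terms of traces of Gram matrices. It leaves three gaps:

- The theorem fixes $\mathbf L$, which the algorithm learns.
- The theorem fixes the inputs before the noise is drawn. In a time series, the next input contains the current noise.
- The bound is one-sided, and can be far from the complexity of the dictionary at hand.

Our contributions are as follows:

- We give upper and lower bounds for the class with learned $\mathbf L$, valid for every dictionary and every input process. They match up to universal constants once $n\ge\bar q$, and hence for all $p\in[1,2]$ once $n\ge\max\{2,\ln m\}$ (Theorem 1A).
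- We find the exact order of the largest change, in either direction, that dependence can cause (Theorem 1B and 1C). This also shows that a formula in terms of the realized sample exists only when $n$ is at least of order $\bar q$.
- For a fixed dictionary, we extend every part of the theorem of [1] to dependent inputs, with equal or smaller constants (Theorem 2).

All proofs are in the Supplementary Material at the end of the paper.

## 2 Kernel Dictionaries & Input Trees

Throughout, $C$ and $c$ are universal positive constants and $1/p+1/q=1$. We write $|\cdot|$ for Euclidean norms, $\|\cdot\|_q$ for the $l_q$ norm on $\mathbb R^m$, and $\|\cdot\|_{L^r}$ for norms of random variables. Kernels are bounded and measurable, with separable RKHSs.

**Hypothesis classes.** For matrix-valued kernels $\vec k_1,\dots,\vec k_m$, let

$$\mathcal H^p_\lambda=\Big\{\textstyle\sum_jf_j:\ f_j\in\mathcal H_{\vec k_j},\ \big\|(\|f_j\|)_j\big\|_p\le\lambda\Big\}.$$

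For scalar kernels $k_1,\dots,k_m$ and $1\le p\le2$, the *joint class* $\mathcal F$ is the union of the classes $\mathcal H_\lambda^p$ of the dictionaries $\{k_j\mathbf L\}_j$, over all $\mathbf L\succeq0$ with $\operatorname{tr}\mathbf L\le\tau$. This is the constrained form of the class searched in [1].

**Complexities.** Let $\sigma_1,\dots,\sigma_l$ be independent and uniform on $\{\pm1\}^n$. A *tree* is a sequence of inputs in which $x_i$ is a function of $\sigma_1,\dots,\sigma_{i-1}$ [5]. For a class $\mathcal G$ and a given tree, put

$$R_l(\mathcal G)=\frac1l\,\mathbb E\sup_{f\in\mathcal G}\sum_{i\le l}\sigma_i^Tf(x_i),\qquad R_l^*(\mathcal G)=\frac1l\,\mathbb E\max_{t\le l}\sup_{f\in\mathcal G}\sum_{i\le t}\sigma_i^Tf(x_i).$$

Then $R_l\le R^*_l$. A fixed sample is a constant tree. In that case $R_l$ is the empirical Rademacher complexity $\hat R_l$, and $R_l^*\le2\hat R_l$ for our classes by Lévy's inequality. On a general tree, $\mathbb E\hat R_l$ denotes the mean empirical complexity of the realized sample, computed with fresh signs.

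**Spectral quantities.** Let $\mathbf K_j$ be the Gram matrix of the $j$th kernel on the realized sample. It is $l\times l$ for the joint class and $nl\times nl$ for a matrix-valued dictionary. Put $u_j=\sqrt{\operatorname{tr}\mathbf K_j}$ and $w_j=\|\mathbf K_j\|_{\rm op}^{1/2}$. For $p\le2$, define

$$\bar q=\min\{q,\max\{2,\ln m\}\},\qquad \Gamma=1+\bar q/n,\qquad A=\|u+\sqrt{\bar q}\,w\|_q,$$

$$\rho=\max_{|a|\le1}\Big\|\big(\sqrt{a^T\mathbf K_ja}\,\big)_j\Big\|_q,\qquad \Psi=A+\sqrt n\,\rho .$$

Equivalently, $\rho^2$ is the largest eigenvalue attained by $\sum_j\eta_j\mathbf K_j$ over weights $\eta\ge0$ with $\|\eta\|_{p/(2-p)}\le1$. Note that $\rho\le\|w\|_q\le A$.

**The earlier bound.** Theorem 3.1 of [1] states that $\hat R_l(\mathcal H^p_\lambda)\le\lambda\|u\|_1/l$ for all $p$, and that

$$\hat R_l(\mathcal H_\lambda^p)\le\frac\lambda l\sqrt{\tfrac{23}{22}\,r}\;\|u\|_r\tag{1}$$

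if $r=q$ is an integer, or if $p=1$ and $r$ is any positive integer. Its specialization to separable kernels does not involve $n$, and cannot hold for $\mathcal F$. Indeed, the single kernel $k_1\equiv1$ gives $\hat R_l(\mathcal F)\ge c\lambda\sqrt{\tau n/l}$.

## 3 Learning over a Dictionary with Dependent Inputs

Our upper bounds allow more general noise than signs. Call a scalar martingale difference sequence *admissible* if each term lies in an interval of length 2 that is known one step earlier. Vectors $\xi_i\in\mathbb R^n$ are admissible if their coordinates are, in the order $\xi_{11},\dots,\xi_{1n},\xi_{21},\dots$. Inputs are *predictable* if $x_i$ is known before $\xi_{i1}$.

Let $X$ be the $l_q$ sum of the scalar RKHSs and let $\varphi_i=(k_j(x_i,\cdot))_j\in X$. Define operators $S_t:\mathbb R^n\to X$ by

$$S_tv=\sum_{i\le t}\langle\xi_i,v\rangle\varphi_i,\qquad Z=\|S_l\|_{\rm op},\qquad Z^*=\max_{t\le l}\|S_t\|_{\rm op}.$$

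On a tree, $\xi=\sigma$.

### 3.1 Basic Estimates

**Proposition 1.** *For $1\le p\le2$, $\ \sup_{f\in\mathcal F}\sum_{i\le t}\xi_i^Tf(x_i)=\lambda\sqrt\tau\,\|S_t\|_{\rm op}$.*

The next three results hold for any bounded predictable features $\varphi_i$ in an $l_q$ sum of $m$ Hilbert spaces, with $q\ge2$. Here $\mathbf K_j$ is the Gram matrix of their $j$th components.

**Proposition 2** (Upper bound). *For admissible noise and $r\ge1$,*

$$\|Z^*\|_{L^r}\le C\|\Psi+\sqrt r\rho\|_{L^r}.$$

For a lower bound, we must show that a tree cannot hide a large Gram matrix by steering the sum back towards zero. We treat the two terms of $\Psi$ separately.

**Proposition 3** (Individual kernels). *On every tree, if $q=\bar q$, then $\|A\|_{L^q}\le C\Gamma\|Z\|_{L^q}$.*

**Proposition 4** (Kernel combinations). *Let $0<\delta\le1$. On every tree with $\rho\le1$ on all paths, $\mathbb EZ\le\delta\sqrt n$ and $\mathbb EA\le\delta\sqrt n$, we have $\mathbb E\rho^2\le C\delta^{1/3}$.*

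The difficulty in Proposition 4 is that the combination attaining $\rho$ is known only at the end of the path. We reveal it gradually through a noisy channel. The channel carries enough information to predict the combination, but too little to bias most of the signs appreciably.

### 3.2 Rademacher Complexity Results

**Theorem 1.** *Let $1\le p\le2$.*

*(A) For every dictionary and every tree,*

$$\frac c\Gamma\cdot\frac{\lambda\sqrt\tau}{l}\,\mathbb E\Psi\ \le\ R^*_l(\mathcal F)\ \le\ C\,\frac{\lambda\sqrt\tau}l\,\mathbb E\Psi .$$

*(B) For every dictionary and every tree,*

$$\frac c\Gamma\,\mathbb E\hat R_l(\mathcal F)\ \le\ R_l^*(\mathcal F)\ \le\ C\sqrt\Gamma\;\mathbb E\hat R_l(\mathcal F).$$

*(C) Both factors in (B) are optimal for all $m,n,p$. There are a dictionary and a tree with $R_l(\mathcal F)\ge c\sqrt\Gamma\,\mathbb E\hat R_l(\mathcal F)>0$. There are also a dictionary and a tree with $0<R^*_l(\mathcal F)\le C\,\Gamma^{-1}\mathbb E\hat R_l(\mathcal F)$.*

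**Remarks:** If $n\ge\bar q$, then $\Gamma\le2$, so on every tree

$$R^*_l(\mathcal F)\ \asymp\ \mathbb E\hat R_l(\mathcal F)\ \asymp\ \frac{\lambda\sqrt\tau}{l}\,\mathbb E\Big[\|u+\sqrt{\bar q}\,w\|_q+\sqrt n\,\rho\Big]$$

with universal constants. The financial experiment of [1], with $n=9$ and $m=117$, is in this range.

When $\Gamma$ is large, no function $\Phi$ of the sample satisfies $R_l^*\asymp\mathbb E\Phi$ on all trees with constants independent of $\Gamma$. Constant trees would force $\Phi\asymp\hat R_l$, contradicting (C).

The lower bounds concern $R_l^*$, and we do not claim them for $R_l$. The maximum over $t$ can be dropped if means are replaced by root mean squares, since the proof also gives $c\Gamma^{-1}\|\Psi\|_{L^2}\le\|Z\|_{L^2}\le C\|\Psi\|_{L^2}$.

The second theorem allows a part-by-part comparison with [1].

**Theorem 2.** *Fix a matrix-valued dictionary, a tree and $1\le p\le\infty$. In (A) and (B), suppose that $u_j\le\bar u_j$ and $w_j\le\bar w_j$ on every path.*

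*(A) For every real $r$ with $1\le r\le q$,*

$$R_l(\mathcal H^p_\lambda)\le\frac\lambda l\,c_r\|\bar u\|_r,\qquad c_r=\begin{cases}1,&r\le2,\\2^{1/r}\sqrt{r/e},&r>2.\end{cases}$$

*(B) For every real $r$ with $2\le r\le q$, $\ R_l(\mathcal H_\lambda^p)\le\frac\lambda l(\|\bar u\|_r+\sqrt r\,\|\bar w\|_r)$. Moreover,*

$$R_l(\mathcal H^1_\lambda)\le\frac\lambda l\big(\|\bar u\|_\infty+\sqrt{2\ln m}\,\|\bar w\|_\infty\big).$$

*(C) For $p\le2$, $\ R_l^*(\mathcal H^p_\lambda)\le C\lambda\,\mathbb EA/l$.*

Since $c_1=1$ and $c_r<\sqrt{23r/22}$, part (A) implies all three parts of Theorem 3.1 of [1]. For example, take fixed separable kernels with $k_j(x,x)\le\kappa$ and $\operatorname{tr}\mathbf L\le\tau$, and let $p=1$ and $m\ge2$. The choice $r=2\ln(2m)$ gives $\lambda\sqrt{2\ln(2m)\,\kappa\tau/l}$.

## 4 Application: Non-linear Autoregression

In the Granger model of [1], $x_i$ collects the lagged values of all nodes, and the response at one node is $y_i=f^\circ(x_i)+\vartheta\xi_i$. Suppose that $f^\circ\in\mathcal F$ and that the noise is admissible. For instance, its coordinates may be independent of each other and of the past, centered, and bounded by 1.

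Let $\hat f$ minimize the squared error over $\mathcal F$. Comparing its error with that of $f^\circ$ and using Proposition 1 gives

$$\sum_i|\hat f(x_i)-f^\circ(x_i)|^2\le2\vartheta\sum_i\xi_i^T(\hat f-f^\circ)(x_i)\le4\vartheta\lambda\sqrt\tau\,Z .$$

By Proposition 2, the in-sample error therefore satisfies

$$\mathbb E\,\frac1l\sum_i|\hat f(x_i)-f^\circ(x_i)|^2\le C\vartheta\,\frac{\lambda\sqrt\tau}{l}\,\mathbb E\Psi .$$

No stationarity, stability or mixing is needed. If $p=1$, $k_j(x,x)\le\kappa$ and $\|\mathbf K_j\|_{\rm op}\le\kappa l/d$ for all $j$, the bound is at most

$$C\vartheta\lambda\sqrt{\frac{\kappa\tau}l}\Big(1+\sqrt{\frac{n+\ln m}{d}}\Big).$$

## 5 Related work and Conclusion

For fixed samples, the bounds of [1] extend those of Cortes, Mohri and Rostamizadeh [2]; see also [3]. Maurer, Pontil and Romera-Paredes [4] showed that $\sqrt{\ln m}$ need only multiply a largest eigenvalue. The duality in Proposition 1 is the usual one between trace and operator norms, used recently for multitask predictors in [13]. On a fixed sample, the upper bound in Theorem 1A is an estimate of Chevet's type [14]. Our claim of novelty concerns dependent inputs.

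Complexities on trees are due to Rakhlin, Sridharan and Tewari [5], and were applied to time series in [6]. The closest earlier comparison with $\hat R_l$ is by Foster, Rakhlin and Sridharan [7], through martingale decoupling (see also [8]). It loses the UMD constant of the underlying space. They list this as $O(\log d)$ for $l_\infty^d$ and $O(\log^2d)$ for the $d\times d$ spectral norm, which is the norm arising here already for $m=1$. The losses in Theorem 1B instead decrease with the number of outputs, and are optimal. Self-normalized inequalities [10, 11, 12] give upper bounds like Theorem 2B for one Hilbert space at a time, and Theorem 2A uses the argument of Pinelis [9]. We know of no earlier counterpart to the lower bound in Theorem 1A or to the optimal factors in Theorem 1B.

Several ideas in the proofs are borrowed:

- Lemma 1 adapts Marton's transportation argument [15, 16]. Conditioning on a selected index is as in [17].
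- Lemma 2 is an extrapolation in the manner of Burkholder and Gundy [18].
- Proposition 3 uses the Gaussian perturbation of Catoni and Giulini [19].
- Proposition 4 is an analogue for trees of Gordon's lower bound for Gaussian matrices [14]. It relies on the link between information and causal filtering error found by Duncan [20].
- The first example in Theorem 1C is Littlestone's binary search [21].

We have not optimized the constants in Theorem 1. Unbounded noise and learned output kernels with $p>2$ are not treated.

## Supplementary Material

We use Doob's $L^r$ inequality and the following standard facts.

- An admissible term has conditional variance at most 1 and conditional moment generating function at most $e^{\theta^2/2}$ (Hoeffding's lemma).
- The entropy inequality: $\mathbb E_QU\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^U$.
- For a Rademacher sum with fixed coefficients in a normed space, the $L^2$ norm is at most $C$ times the $L^1$ norm (Kahane). The expected maximal partial sum is at most twice the $L^1$ norm (Lévy) [14].
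- The sphere of $\mathbb R^n$ has a $\frac12$-net $\mathcal N$ with at most $5^n$ points.
- A standard exponential variable has $L^r$ norm at most $r$, for $r\ge1$.

If $q>\bar q$, the $l_q$ and $l_{\bar q}$ norms on $\mathbb R^m$ differ by a factor of at most $e$. So do the corresponding values of $A$, $\rho$, $Z$ and $Z^*$. We may therefore assume $q=\bar q$ in Lemma 3, Proposition 2 and Theorem 1A.

### S1 Three Lemmas

**Lemma 1.** *Let $(\xi_t)$ be scalar noise, admissible under $P$.*

*(i) Let $Q\ll P$, and let the drift $\mu_t$ be the $Q$-conditional mean of $\xi_t$ given the past. Then $\xi-\mu$ is admissible under $Q$, and $\mathbb E_Q|\mu|^2\le2\,\mathrm{KL}(Q\|P)$.*

*(ii) Let $h_t$ be predictable vectors in a normed space, and let $\alpha,\omega$ be constants. Suppose that almost surely $\|\sum a_th_t\|\le\omega|a|$ for all $a$. Suppose also that $\mathbb E_Q\|\sum\xi'_th_t\|\le\alpha$ for all $Q\ll P$ and all $Q$-admissible $\xi'$. Then $Y=\|\sum\xi_th_t\|$ satisfies, for events $E$ of positive probability, $s\ge0$ and $r\ge2$,*

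$$\mathbb E[Y\mid E]\le\alpha+\omega\sqrt{2\ln\tfrac1{P(E)}},\qquad P\big(Y>\alpha+\omega\sqrt{2s}\big)\le e^{-s},\qquad\|Y\|_{L^r}\le\alpha+\sqrt r\,\omega.\tag{2}$$

*Proof.* (i) Recentering preserves the length of each interval. Take a bounded predictable version of $\mu$ and put $U=\sum_t(\mu_t\xi_t-\mu_t^2/2)$. Hoeffding's lemma gives $\mathbb E_Pe^U\le1$, while $\mathbb E_QU=\mathbb E_Q|\mu|^2/2$. Apply the entropy inequality.

(ii) Take $Q=P(\cdot\mid E)$, so that $\mathrm{KL}(Q\|P)=\ln(1/P(E))$. We have $Y\le\|\sum(\xi_t-\mu_t)h_t\|+\omega|\mu|$, so (i) gives the first bound. Applying it to $E=\{Y>\alpha+\omega\sqrt{2s}\}$ gives the second. The third follows by comparison with an exponential variable. ∎

In a Hilbert space, orthogonality gives $\mathbb E_Q\|\sum\xi_t'h_t\|^2\le\mathbb E_Q\sum\|h_t\|^2$. Thus (2) holds whenever $\alpha^2$ and $\omega^2$ bound the trace and the largest eigenvalue of the Gram matrix of $(h_t)$.

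The next lemma replaces almost sure bounds by path-dependent ones. A *model* consists of noise and bounded predictable features. We use three families of models: scalar admissible noise, vector admissible noise, and trees.

A *functional* $Y$ assigns to each interval $I$ of steps a number $Y(I)\ge0$, computed from the noise and features in $I$. It is homogeneous of degree one in the features and ignores steps with zero features. We write $Y$ for $Y([1,l])$. It is *subadditive* if $Y(I\cup I')\le Y(I)+Y(I')$ for adjacent intervals.

A functional $V$ is a *control* if every model has a nondecreasing predictable sequence $(V_i)$ such that:

- $V(I)\le2V_i$ for intervals $I$ ending at $i$;
- $V_l\le3V$;
- the $i$th feature vanishes when $V_i=0$.

Positive combinations of controls are controls. The quantities $A$, $\rho$, $\Psi$, and $u+\sqrt q\,w$ for a single Hilbert space, are subadditive. They are also controls, with $V_i$ their value on $[1,i]$.

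The maximal norm of the partial sums within $I$ is subadditive. On trees it is also a control, provided that the norm of each increment is predictable. To see this, take $V_i$ to be its value on $[1,i-1]$ plus the largest increment norm up to step $i$. The proviso holds for operator and Frobenius norms, because $|\sigma_i|=\sqrt n$.

**Lemma 2.** *Let $Y$ be subadditive, $V$ a control and $r\ge1$. Suppose that, throughout one family of models, $V\le1$ almost surely implies $\|Y\|_{L^{2r}}\le B$. Then $\|Y\|_{L^r}\le60B\|V\|_{L^r}$ throughout that family.*

*Proof.* For $k\in\mathbb Z$ let $I_k=\{i:2^{k-1}<V_i\le2^k\}$. Then $Y\le\sum_kY(I_k)$.

The event $\{\min I_k=i\}$ is known before step $i$. Condition on it; for trees, condition on the signs drawn so far. From step $i$ on, the features multiplied by the indicator of $I_k$ form a model of the same family, with control at most $2^{k+1}$. Hence

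$$\mathbb EY(I_k)^{2r}\le(2^{k+1}B)^{2r}P(V_l>2^{k-1}).$$

Put $U=\sup_k2^{-k/2}Y(I_k)$. Summing over $k$ gives $\mathbb EU^{2r}\le(2B)^{2r}2^{r+1}\mathbb EV_l^r$, so $\|U\|_{L^{2r}}\le4B\|V_l\|_{L^r}^{1/2}$. Also

$$Y\le U\sum_{2^k<2V_l}2^{k/2}\le5UV_l^{1/2}.$$

The Cauchy–Schwarz inequality and $V_l\le3V$ finish the proof. ∎

**Lemma 3.** *For scalar admissible noise and bounded predictable $h_t\in X$, with $A$ computed from $(h_t)$,*

$$\mathbb E\max_T\Big\|\sum_{t\le T}\xi_th_t\Big\|\le C\,\mathbb EA.$$

*Proof.* Let $Y_j$ be the norm of the $j$th component of the full sum. If $u_j+\sqrt q\,w_j\le1$ almost surely, (2) gives $\|Y_j\|_{L^{2q}}\le1+\sqrt2$. By Lemma 2 with $r=q$, in every model,

$$\mathbb EY_j^q\le C^q\,\mathbb E(u_j+\sqrt q\,w_j)^q.$$

Sum over $j$ and apply Doob's inequality. The maximum then has $L^q$ norm at most $C\|A\|_{L^q}$. In particular, its $L^2$ norm is at most $C$ when $A\le1$. Apply Lemma 2 again with $r=1$. ∎

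### S2 Proofs of the Propositions

**Proof of Proposition 1.** For a fixed dictionary, the reproducing property and $l_p$–$l_q$ duality give

$$\sup_{f\in\mathcal H_\lambda^p}\sum_i\xi_i^Tf(x_i)=\lambda\Big\|\Big(\big\|\textstyle\sum_i\vec k_j(\cdot,x_i)\xi_i\big\|\Big)_j\Big\|_q.\tag{3}$$

For $\vec k_j=k_j\mathbf L$, the square of the $j$th entry is $\operatorname{tr}(\mathbf L\,\Xi\mathbf K_j\Xi^T)$, where $\Xi=[\xi_1,\dots,\xi_t]$. Since $q\ge2$, the square of (3) is convex in $\mathbf L$. Its maximum is therefore attained at some $\mathbf L=\tau vv^T$ with $|v|=1$, where (3) equals $\lambda\sqrt\tau\|S_tv\|$. ∎

**Proof of Proposition 2.** Suppose first that $\Psi+\sqrt r\rho\le1$ almost surely, and put $\omega=1/(\sqrt n+\sqrt r)$. For a unit vector $v$, the features $h_{ib}=v_b\varphi_i$ have the same $A$ and $\rho$ as $(\varphi_i)$. By Lemma 3, Lemma 1(ii) applies to $S_lv$ with $\alpha=C$ and this $\omega$. Since $Z\le2\max_{v\in\mathcal N}\|S_lv\|$, a union bound gives

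$$P\Big(Z>2C+2\omega\sqrt{2(n\ln5+s)}\Big)\le e^{-s}.$$

Thus $\|Z^*\|_{L^{2r}}\le2\|Z\|_{L^{2r}}\le C$. Lemma 2 removes the initial assumption. ∎

**Proof of Proposition 3.** Put $s=\min\{q,n\}$. Fix one component $j$ and drop it from the notation. The features then lie in a Hilbert space, which we may take to be finite-dimensional because the tree is finite. Consider the control

$$G=n^{-1/2}\max_t\big(\|S_t\|_F+\sqrt s\,\|S_t\|_{\rm op}\big).$$

Suppose $G\le1$, so that $\|S_t\|_F^2\le n$ and $\|S_t\|^2_{\rm op}\le n/s$ for all $t$.

*The trace.* We have $\|S_l\|_F^2=nu^2+2M_0$, where $M_0=\sum_i\langle\sigma_i,S_{i-1}^T\varphi_i\rangle$. Also $\sum_i|S_{i-1}^T\varphi_i|^2\le nu^2/s$. With $\theta=s/2$, the variable

$$T_0=\exp\Big(-\theta M_0-\tfrac{\theta^2}2\textstyle\sum_i|S^T_{i-1}\varphi_i|^2\Big)$$

has mean at most 1, and $-M_0\le nu^2/4+(2/s)\ln T_0$. Therefore

$$u^2\le2+\frac{8\ln T_0}{sn}.\tag{4}$$

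*The largest eigenvalue.* Let $M(y,y')=\sum_i\langle\varphi_i,y\rangle\langle\sigma_i,S^T_{i-1}y'\rangle$. Then

$$|S_l^Ty|^2=n\sum_i\langle\varphi_i,y\rangle^2+2M(y,y).$$

Now take $\theta=s/4$. Let $T$ be the average of

$$\exp\Big(-\theta M(y,y')-\tfrac{\theta^2}2\textstyle\sum_i\langle\varphi_i,y\rangle^2|S_{i-1}^Ty'|^2\Big)$$

over independent $y,y'\sim N(0,\mathbf I/s)$. By Fubini's theorem, $\mathbb ET\le1$.

On each path, choose a unit vector $y_0$ with $\sum_i\langle\varphi_i,y_0\rangle^2=w^2$. Shift both Gaussians by $y_0$, which costs relative entropy $s$. Under the shifted law, $M$ has mean $M(y_0,y_0)$, and the sum in the exponent has mean at most $(w^2+u^2/s)(2n/s)$. The entropy inequality gives

$$-M(y_0,y_0)\le\frac n4\Big(w^2+\frac{u^2}s\Big)+\frac{4(s+\ln T)}s .$$

Since $nw^2\le n/s-2M(y_0,y_0)$, we obtain

$$sw^2\le2+u^2+\frac{16(s+\ln T)}n.\tag{5}$$

By Markov's inequality, the positive parts of $\ln T_0$ and $\ln T$ are stochastically dominated by a standard exponential variable. Their $L^q$ norms are thus at most $q$. By (4) and (5), both $u^2$ and $sw^2$ have $L^q$ norm at most $C\Gamma$. As $q/s\le\Gamma$, it follows that $\|u+\sqrt q\,w\|_{L^{2q}}\le C\Gamma$.

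Restore the index $j$, and let $S^{(j)}$ be the $j$th component of $S_l$. Lemma 2 with $r=q$ and Doob's inequality give, on every tree,

$$\mathbb E(u_j+\sqrt q\,w_j)^q\le(C\Gamma)^q\,\mathbb E\bigg(\frac{\|S^{(j)}\|_F+\sqrt s\,\|S^{(j)}\|_{\rm op}}{\sqrt n}\bigg)^q.\tag{6}$$

*Summing over kernels.* Let $v$ be uniform on the sphere of $\mathbb R^n$. Then $\|v_1\|_{L^q}\ge\|v_1\|_{L^s}\ge c\sqrt{s/n}$. Indeed, for a standard Gaussian vector $g$, the coordinate $g_1$ has the law of $|g|v_1$ with independent factors, while $\|g_1\|_{L^s}\ge c\sqrt s$ and $\||g|\|_{L^s}\le C\sqrt n$.

Consequently $(\mathbb E_v\|S^{(j)}v\|^q)^{1/q}$ is at least $c\sqrt{s/n}\,\|S^{(j)}\|_{\rm op}$. It is also at least $\|S^{(j)}\|_F/\sqrt n$, since $q\ge2$. Finally,

$$\sum_j\mathbb E_v\|S^{(j)}v\|^q=\mathbb E_v\|S_lv\|^q\le Z^q.$$

Summing (6) over $j$ proves the claim. ∎

**Proof of Proposition 4.** On each path, choose $y$ in the unit ball of $X^*$ so that $a_i=\langle\varphi_i,y\rangle$ satisfies $|a|=\rho\le1$. Then $|\sum_ia_i\sigma_i|\le Z$.

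*Step 1: predicting $a$.* Given all of $\sigma$, draw independent signs $z_{ik}$ with mean $a_i/2$, for $i\le l$ and $k\le4n$. Call the joint law $Q$. Expectations below are under $Q$. Reveal the variables in the order

$$z_{11},\dots,z_{1,4n},\ \sigma_{11},\dots,\sigma_{1n},\ z_{21},\dots$$

Let $\hat a_{ik}$ be the conditional mean of $a_i$ just before $z_{ik}$ is revealed, and put

$$\Delta=\frac1{4n}\sum_{i,k}\mathbb E(a_i-\hat a_{ik})^2.$$

The variables $\nu_{ik}=z_{ik}-\hat a_{ik}/2$ are admissible, $\varphi_i$ is known before $z_{i1}$, and $\mathbb E\nu_{ik}a_i=\frac12\mathbb E(a_i-\hat a_{ik})^2$. Repeating each feature $4n$ times multiplies $A$ by $2\sqrt n$. Lemma 3 therefore gives

$$2n\Delta=\mathbb E\Big\langle\sum_{i,k}\nu_{ik}\varphi_i,\,y\Big\rangle\le C\sqrt n\,\mathbb EA\le C\delta n.$$

So $\Delta\le C\delta$.

Put $\bar d_i=\frac1{4n}\sum_k\hat a_{ik}$ and $d_i=\bar d_i\,\mathbf 1\{\sum_{t\le i}\bar d_t^2\le4\}$. Then $d_i$ is known before $\sigma_{i1}$, and $|d|\le2$. If $d\ne\bar d$, then $|a-\bar d|\ge1$ and $|a-d|\le3$. Together with Jensen's inequality, this gives

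$$\mathbb E|a-d|^2\le9\Delta\le C\delta,\qquad\mathbb E|d|^2\le\mathbb E\rho^2\le\mathbb E\rho\le\mathbb EA\le\delta n.\tag{7}$$

*Step 2: the signs remain nearly fair.* Let $P'$ be the law under which, given the past, each $\sigma_{ib}$ is fair and each $z_{ik}$ has mean $\hat a_{ik}/2$. Here $\hat a_{ik}$ is the same function of the past as before. Using $\ln x\le x-1$, and averaging over $z_{ik}$ given $\sigma$ and the earlier $z$'s, we get

$$\mathrm{KL}(Q\|P')=\sum_{i,k}\mathbb E\ln\frac{1+z_{ik}a_i/2}{1+z_{ik}\hat a_{ik}/2}\le\sum_{i,k}\mathbb E\frac{(a_i-\hat a_{ik})^2}{4-\hat a_{ik}^2}\le\frac{4n\Delta}3.$$

Let $\mu_{ib}$ be the drift of $\sigma_{ib}$ under $Q$. By Lemma 1(i), $\xi=\sigma-\mu$ is admissible under $Q$, and

$$\mathbb E|\mu|^2\le C\delta n.\tag{8}$$

*Step 3: the prediction error contributes little.* Put $Y=\sum_i(a_i-d_i)\xi_i\in\mathbb R^n$. Choose $\hat v\in\mathcal N$ with $\langle Y,\hat v\rangle\ge|Y|/2$. For each possible value $v$, let $Q_v=Q(\cdot\mid\hat v=v)$. Let $\mu^v$ be the drift of $\xi$ under $Q_v$, and put $\xi'=\xi-\mu^v$. Then

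$$\langle Y,v\rangle\le\Big\|\sum_i\langle\xi_i',v\rangle\varphi_i\Big\|+\Big|\sum_id_i\langle\xi'_i,v\rangle\Big|+|a-d|\,|\mu^v|.$$

Take means under $Q_v$. Bound the first term by Lemma 3, the second by orthogonality, and the third by the Cauchy–Schwarz inequality and Lemma 1(i). Then average over $v$. The entropy of $\hat v$ is at most $n\ln5$, so (7) gives

$$\tfrac12\mathbb E|Y|\le C\,\mathbb EA+(\mathbb E|d|^2)^{1/2}+\big(2n\ln5\cdot\mathbb E|a-d|^2\big)^{1/2}\le C\sqrt{\delta n}.$$

*Step 4: conclusion.* Let

$$W=\sum_id_i\xi_i=\sum_ia_i\sigma_i-\sum_ia_i\mu_i-Y.$$

The hypothesis on $Z$, (8) and Step 3 give $\mathbb E|W|\le C\sqrt{\delta n}$. Since $d$ is predictable and $|d|\le2$, (2) gives $\|W\|_{L^4}\le2\sqrt n+4$. By Hölder's inequality,

$$\mathbb E|W|^2\le(\mathbb E|W|)^{2/3}(\mathbb E|W|^4)^{1/3}\le C\delta^{1/3}n.$$

On the other hand, orthogonality gives

$$\mathbb E|W|^2=\sum_{i,b}\mathbb E\,d_i^2(1-\mu_{ib}^2)\ge n\,\mathbb E|d|^2-4\,\mathbb E|\mu|^2.$$

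Hence $\mathbb E|d|^2\le C\delta^{1/3}$ by (8). By (7), $\mathbb E\rho^2\le2\mathbb E|d|^2+2\mathbb E|a-d|^2\le C\delta^{1/3}$. ∎

### S3 Proof of Theorem 1

By Proposition 1, $R^*_l(\mathcal F)=\lambda\sqrt\tau\,\mathbb EZ^*/l$ and $R_l(\mathcal F)=\lambda\sqrt\tau\,\mathbb EZ/l$.

**(A)** The upper bound is Proposition 2 with $r=1$, since $\rho\le\Psi$.

For the lower bound, let $\varepsilon>0$ be small and consider the control $V=\Gamma Z^*+\varepsilon\Psi$. Suppose $V\le1$ on all paths. Then $Z\le1/\Gamma$ and $\sqrt n\rho\le1/\varepsilon$. Proposition 3 gives $\|A\|_{L^2}\le C_1$ for a universal $C_1\ge1$.

Multiply the features by $\varepsilon\sqrt n$, and apply Proposition 4 with $\delta=C_1\varepsilon\le1$. This yields $\varepsilon^2n\,\mathbb E\rho^2\le C\varepsilon^{1/3}$, and so $\|\Psi\|_{L^2}\le C\varepsilon^{-5/6}$. Since $\Psi\le1/\varepsilon$, we obtain $\|\Psi\|_{L^4}\le C\varepsilon^{-11/12}$.

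Lemma 2 now shows that on every tree, for $r\in\{1,2\}$,

$$\|\Psi\|_{L^r}\le C\varepsilon^{-11/12}\big(\Gamma\|Z^*\|_{L^r}+\varepsilon\|\Psi\|_{L^r}\big).$$

Fix a universal $\varepsilon$ with $C\varepsilon^{1/12}\le\frac12$ and absorb the last term. This gives $\|\Psi\|_{L^r}\le C\Gamma\|Z^*\|_{L^r}$. The case $r=1$ is the claim. The case $r=2$, with Doob's inequality and Proposition 2, gives the root mean square version.

**(B)** Fix a sample. Applying (A) to the constant tree gives $\mathbb EZ\le C\Psi$.

For a converse, let $k=\lceil\bar q/n\rceil\le\Gamma$, and let $Z'$ be the analogue of $Z$ with $kn$ outputs. By the Cauchy–Schwarz inequality, $(Z')^2$ is at most a sum of $k$ copies of $Z^2$. With $kn$ outputs, the factor $\Gamma$ is at most 2 and $\Psi$ can only increase. Part (A) and the inequalities of Lévy and Kahane therefore give

$$\Psi\le C\,\mathbb EZ'\le C\sqrt k\,\|Z\|_{L^2}\le C\sqrt\Gamma\,\mathbb EZ.$$

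Thus every sample satisfies

$$c\,\hat R_l(\mathcal F)\le\frac{\lambda\sqrt\tau}l\Psi\le C\sqrt\Gamma\,\hat R_l(\mathcal F).$$

Average over the paths of the tree and combine with (A).

**(C)** If $\bar q\le6n$, any constant tree with a nonzero Gram matrix will do. Otherwise let $D=\lfloor\bar q\rfloor$. Then $D\ge6n$, $2^D\le m$, $2^{D/q}\le2$ and $\Gamma\le4D/n$. In both examples we use $2^D$ kernels and set the others to zero. We write $\hat Z$ for the value of $Z$ computed with fresh signs.

*Dependence raises the complexity.* Let the inputs be half-integers. For $j=1,\dots,2^D$, put $h_j(x)=\operatorname{sign}(j-x)$ and $k_j(x,x')=h_j(x)h_j(x')$.

Run a binary search for $l=D$ steps. The input $x_i$ bisects the current interval of indices, and we keep the upper half if and only if $\sigma_{i1}=1$. The surviving index satisfies $h_j(x_i)=\sigma_{i1}$ for all $i$. Taking $v=e_1$ shows that $Z\ge D$.

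On a fixed sample, sort the inputs and let $\Pi_t$ be the partial sums of the fresh sign vectors in that order. Each sum $\sum_ih_j(x_i)\sigma_i$ has the form $2\Pi_t-\Pi_D$. Hence $\hat Z\le6\max_t|\Pi_t|$, and Doob's inequality gives $\mathbb E\hat Z\le12\sqrt{nD}$. So $\mathbb EZ/\mathbb E\hat Z\ge\sqrt{D/n}/12\ge c\sqrt\Gamma$.

*Dependence lowers the complexity.* Let $\mathcal X=\{0,1,\dots,2^D\}$ and $k_j(x,x')=\frac1n\mathbf 1\{x=x'=j\}$ for $j\ge1$. Put $T=\lfloor D/(3n)\rfloor$. Give each $j$ its own block of $T$ consecutive pairs of steps.

In block $j$, use the input $j$ up to and including the first pair whose two sign vectors do not sum to zero. Use the input $0$ for the rest of the block. Every component of $S_t$ then has norm at most 2, so $Z^*\le2\cdot2^{D/q}\le4$.

Block $j$ uses the input $j$ throughout with probability $2^{-n(T-1)}$. Its $2T$ fresh sign vectors all coincide with probability $2^{-n(2T-1)}$. Both events occur with probability at least $2^{-3nT}\ge2^{-D}$, independently across the $2^D$ blocks. With probability at least $1-1/e$ they occur in some block, and then $\hat Z\ge2T$. So $\mathbb E\hat Z/\mathbb EZ^*\ge cT\ge c\Gamma$. ∎

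### S4 Proof of Theorem 2

Let $Y_j$ be the $j$th entry in (3). It is the norm of a sum with scalar noise $\sigma_{ib}$ and predictable features $\vec k_j(\cdot,x_i)e_b$, whose Gram matrix is $\mathbf K_j$. For $r\le q$,

$$\mathbb E\|(Y_j)_j\|_q\le\Big(\sum_j\mathbb EY_j^r\Big)^{1/r}.\tag{9}$$

**(A)** For $r\le2$, combine (9) with $\mathbb EY_j^2\le\bar u_j^2$.

For $r>2$, note that $t\mapsto\cosh(\theta\sqrt t)$ is convex. For a fair sign $\epsilon$ and Hilbert space vectors $g,h$, this gives

$$\mathbb E\cosh(\theta\|g+\epsilon h\|)\le\cosh(\theta\|g\|)\cosh(\theta\|h\|)\le\cosh(\theta\|g\|)\,e^{\theta^2\|h\|^2/2}.$$

The resulting supermartingale shows that $\mathbb E\cosh(\theta Y_j)\le e^{\theta^2\bar u_j^2/2}$. Now use $y^r\le2(r/(e\theta))^r\cosh(\theta y)$ with $\theta=\sqrt r/\bar u_j$; the case $\bar u_j=0$ is trivial. We obtain $\mathbb EY_j^r\le2(r/e)^{r/2}\bar u_j^r$, and (9) gives the claim.

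**(B)** The first bound follows from (9), the moment bound in (2), and Minkowski's inequality.

For $p=1$, let $E_j$ be the event that $j$ is the first index maximizing $Y_j$. By (2) and Jensen's inequality,

$$\mathbb E\max_jY_j\le\sum_jP(E_j)\Big(\bar u_j+\bar w_j\sqrt{2\ln\tfrac1{P(E_j)}}\Big)\le\|\bar u\|_\infty+\sqrt{2\ln m}\,\|\bar w\|_\infty .$$

**(C)** Apply Lemma 3 to (3). ∎
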